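\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Four large deviation speeds in drift estimation for the Rosenblatt Ornstein-Uhlenbeck process with periodic mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how likely it is that the drift estimators of Shevchenko and Tudor, computed from $n$ periods of a Rosenblatt Ornstein-Uhlenbeck process with periodic mean, miss the mean reversion parameter by a fixed amount. When the mean contains an intercept, the least squares estimator has three different large deviation speeds: $n^{1-H}$ for underestimation, $\sqrt n$ for an error of sign, and $n$ for overestimation. The estimator based on an additional periodic function has a fourth speed, $n^{1-H/2}$. We identify the rate functions at all speeds below $n$. The results hold for every $H\in(\frac12,1)$.
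\end{abstract}

{\bf 2020 AMS Classification Numbers:} 60F10, 60G22, 60H07, 62M09.

\section{Introduction}

Large deviations of drift estimators have been studied in detail for Gaussian noises. For the ergodic Ornstein-Uhlenbeck process observed on $[0,n]$, the maximum likelihood estimator makes an error of fixed size with a probability that is exponentially small in $n$, see \cite{FP}, \cite{BRo}. The speed is still $n$ if the drift contains a constant \cite{BRi} or if the noise is a fractional Brownian motion \cite{BCS}. Moderate deviations for the fractional model with periodic mean of \cite{DFW} are obtained in \cite{JLW}. For the Rosenblatt noise, the results that we know concern consistency and limit laws (\cite{NT}, \cite{ST}) or identification from high frequency data \cite{CKM}, and none of them gives large deviations.

We consider the model of Shevchenko and Tudor \cite{ST},
\begin{equation}\label{sde}
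dX_t=(L(t)-\alpha X_t)\,dt+dZ_t,\qquad X_0=0,\qquad L=\sum_{i=1}^p\mu_i\varphi_i .
\end{equation}
Here $\alpha>0$, $Z$ is a Rosenblatt process of index $H\in(\frac12,1)$, and the $\varphi_i$ are bounded, $1$-periodic and orthonormal in $L^2([0,1])$. {\it We assume throughout that $\varphi_1=1$.} Three estimators of $\alpha$ are proposed in \cite{ST}: a least squares estimator (LSE) $\hat\alpha_n$ that involves a Skorohod integral, a moment estimator $\bar\alpha^{(1)}_n$, and a ratio $\bar\alpha_n$ that tests the equation against an additional periodic function. Our question is how probable a gross error is for each of them. The table gives the exact order of $-\log\PP$ that we obtain.
\begin{center}
\begin{tabular}{c|ccc}
 & estimate $\le a\le 0$ & estimate $\le a$, \ $0<a<\alpha$ & estimate $\ge a>\alpha$\\[2pt]\hline
$\hat\alpha_n$ & $n^{1/2}$ & $n^{1-H}$ & $n$\rule{0pt}{13pt}\\
$\bar\alpha_n^{(1)}$ & impossible & $n^{1-H}$ & $n$\\
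$\bar\alpha_n$ & $n^{1-H/2}$ & $n^{1-H/2}$ & $n^{1-H/2}$
\end{tabular}
\end{center}
Note that $1-H<\frac12<1-\frac H2<1$. At the three speeds below $n$ we also find the constants. At speed $n$ we prove upper and lower bounds of the same order, but we do not identify a constant.

The following picture guides the proofs. The noise $dZ$ is the Wick square of a Gaussian field $\xi$. Adding a slow profile $g(t/n)$ to $\xi$ costs $n^{1-H}$ and produces a trend, which imitates weak mean reversion. Such a profile can only lower the LSE, and it cannot make it negative. A negative value requires $X_n$ to be of order $\sqrt n$, while a value above $\alpha$ requires damping the noise along the whole path. The estimator $\bar\alpha_n$ ignores slow trends. The cheapest way to mislead it is to add to $\xi$ a slow profile of height $n^{H/4}$ together with a periodic ripple of height $n^{-H/4}$, whose product is a spurious seasonal term.

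The use of Gaussian isoperimetry for large deviations of a fixed Wiener chaos variable is due to Borell and Ledoux, see \cite{L}. In our setting the kernels depend on $n$, and terms of lower order contribute to the rate. The theory of Gaussian quadratic functionals in \cite{BD} requires a bounded spectral density, which $\xi$ does not have. A single excursion as the source of an anomalous speed appears in \cite{NiT}, for powers of the classical Ornstein-Uhlenbeck process. The speed $n^{1-H/2}$ comes from an eigenvalue problem with a periodic weight of mean zero. Such problems are treated in \cite{NPP} for second order operators, and we prove the nonlocal version that we need.

The paper is organized in the following way. Section 2 describes the field $\xi$, and Section 3 contains the estimates on the solution of (\ref{sde}). Sections 4 and 5 treat the LSE, and Section 6 treats the other two estimators. The Appendix lists the Gaussian tools (G1)--(G4) used in the proofs.

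\section{Preliminaries: The Gaussian field behind the Rosenblatt process}

The letter $C$ denotes constants that do not depend on the integer $n$. Put
\[
\rho(t)=\kappa|t|^{H-1},\qquad \kappa=\sqrt{H(2H-1)/2},\qquad b=2\kappa\Gamma(H)\cos(\pi H/2),
\]
so that $\rho$ has Fourier transform $b|\lambda|^{-H}$. For an interval $J$ let
\[
[g]_J^2=\int_J\int_J\frac{(g_s-g_t)^2}{|s-t|^{1+H}}\,ds\,dt,\qquad \|g\|_J^2=\int_Jg^2+[g]_J^2 .
\]
Let $\K$ be the completion of $C_c^\infty(\R)$ for $\|g\|^2=(2\pi b)^{-1}\int|\lambda|^H|\hat g(\lambda)|^2d\lambda$, which is a constant multiple of $[g]_\R^2$. We use three standard facts \cite{DPV}. The space $\K$ embeds in $L^{2/(1-H)}(\R)$. For bounded $J$, the restriction $\K\to L^4(J)$ is compact, because $2/(1-H)>4$. Finally, there is a bounded extension operator from the Sobolev space with norm $\|\cdot\|_J$ into $\K$.

The norm of $\K$ is translation invariant and $\|g(\cdot/n)\|^2=n^{1-H}\|g\|^2$. If $g_J$ is the mean of $g$ on $J$, then
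\begin{equation}\label{poin}
\int_J(g-g_J)^2\le|J|^H[g]_J^2,\qquad\text{and}\qquad\sum_J[g]_J^2\le C\|g\|^2\quad\text{for disjoint intervals.}
\end{equation}
We write $\lambda_H=\max\{\int_0^1g^2:\|g\|=1\}$. This is the largest eigenvalue of the kernel $\rho(s-t)$ on $L^2([0,1])$.

Let $W$ be an isonormal process over $\K$. The functional $g\mapsto\int ug$ is represented by $\rho*u$, so $\xi(u)=W(\rho*u)$ is a generalized Gaussian field with covariance $\rho$. We identify a symmetric kernel with its homogeneous polynomial on $\K$. In particular, the Hilbert-Schmidt form $q(g)=\sum x_j\langle g,e_j\rangle^2$ has the double integral $I_2(q)=\sum x_j(W(e_j)^2-1)$. For bounded integrable $f$ we set
\[
\int f\,dZ=I_2\Big(g\mapsto\int fg^2\Big),\qquad\text{so that}\qquad\Var\int f\,dZ=2\iint f_sf_t\,\rho(s-t)^2ds\,dt .
\]
The representation of $Z$ in \cite{T} and \cite{ST} has the same form, with a Gaussian field on $\R_+$ whose covariance is also $\rho$ (see \cite[Remark 1]{T}). Hence all the multiple integrals below have the same joint law as in \cite{ST}.

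Let $k_t(s)=e^{-\alpha(t-s)}1_{[0,t]}(s)$ and
\[
Y_t=\int k_t\,dZ,\qquad U_u(t)=2\xi(k_tu),\qquad Ku(t)=\int k_tu .
\]
By (G1), for almost every $\omega$ and simultaneously for all $g\in\K$,
\begin{equation}\label{shift}
Y(\omega+g)=Y(\omega)+U_g(\omega)+K(g^2)\qquad\text{in }L^2([0,n]).
\end{equation}

\begin{lemma}\label{local}
For each bounded interval $J\subset\R_+$ there is a random variable $\eta_J$ such that almost surely $\|U_{u1_J}\|_{L^2(\R_+)}\le\eta_J\|u\|_J$ for all $u$. It has all moments, and its law depends only on $|J|$. Moreover, with $\eta_j=\eta_{[j,j+1]}$,
\begin{equation}\label{Ubound}
\int_0^nU_u(t)^2dt\le C\sum_{j=0}^{n-1}\eta_j^2\,\|u\|^2_{[j,j+1]} .
\end{equation}
\end{lemma}
\pf For an orthonormal basis $(e_i)$ of $\K$,
\[
\sum_i\E\|U_{e_i1_J}\|^2_{L^2(\R_+)}=4\int_0^\infty\!\!\int_J\int_Jk_t(s)k_t(s')\rho(s-s')^2ds\,ds'\,dt<\infty .
\]
So $u\mapsto U_{u1_J}$ is a Gaussian Hilbert-Schmidt operator on $\K$. We take for $\eta_J$ the norm of its composition with the extension operator. The function $U_{u1_{[j,j+1]}}$ vanishes before $j$ and is a multiple of $e^{-\alpha t}$ after $j+1$. Its norm in $L^2([i,i+1])$, $i\ge j$, is therefore at most $Ce^{-\alpha(i-j)}\eta_j\|u\|_{[j,j+1]}$. Young's inequality gives (\ref{Ubound}). \qed

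\begin{lemma}\label{lap}
Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the form $\int_0^ng^2$. For all $\theta>0$,
\begin{equation}\label{eig}
\sum_j\min(\theta\lambda_j,\theta^2\lambda_j^2)\le Cn\theta^{1/H}.
\end{equation}
If a quadratic form satisfies $q(g)\le\frac14\|g\|^2$ and $|q(g)|\le\theta\int_0^ng^2$, then $\log\E e^{I_2(q)}\le Cn\theta^{1/H}$.
\end{lemma}
\pf By scaling, $\lambda_1=\lambda_Hn^H$. Divide $[0,n]$ into $j$ equal intervals. If $g$ has mean zero on each of them, (\ref{poin}) gives $\int_0^ng^2\le C(n/j)^H\|g\|^2$. By the min-max principle, $\lambda_j\le C(n/j)^H$ for all $j$. Then (\ref{eig}) follows from $\int_0^\infty\min(s^{-H},s^{-2H})ds<\infty$.

The $j$th positive eigenvalues of $q$ and of $-q$ are at most $\theta\lambda_j$. We conclude by (G4) and the inequality $-x-\frac12\log(1-2x)\le2\min(|x|,x^2)$, valid for $x\le\frac14$. \qed

\section{Estimates for the Rosenblatt Ornstein-Uhlenbeck process}

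The solution of (\ref{sde}) is $X=h+Y$, where $h(t)=\tilde h(t)-e^{-\alpha t}\tilde h(0)$ and $\tilde h$ is the periodic solution of $\tilde h'=L-\alpha\tilde h$. Let $\tilde k_t(s)=e^{-\alpha(t-s)}1_{\{s\le t\}}$ and
\[
\tilde Y_t=\int\tilde k_t\,dZ,\qquad\tilde B_t=2\xi(\tilde k_t),\qquad y_g(t)=\int\tilde k_tg^2 .
\]
The pair $(\tilde Y,\tilde B)$ is centered and stationary. It is ergodic since $\xi$ has a spectral density. Its components lie in different chaoses, so they are uncorrelated, and their variances are
\[
\sigma^2=H\Gamma(2H)\alpha^{-2H}\qquad\text{and}\qquad\beta=4\kappa\Gamma(H)\alpha^{-H-1}.
\]
We will work with the quantities
\[
\bar Y_n=\frac1n\int_0^nY_tdt,\qquad V_n=\frac1n\int_0^n(Y_t-\bar Y_n)^2dt,\qquad S_n(f)=\frac1n\int_0^nf\,dZ,
\]
\[
m_n=\alpha\bar Y_n,\qquad G_n=V_n-\sigma^2-\beta m_n,\qquad w_n=1+|m_n| .
\]
With $\rho_\alpha(t)=e^{-\alpha|t|}\rho(t)$, we also set
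\[
\tau_n(g)=2\int_0^n\!\!\int_0^n\rho_\alpha(s-t)g_sg_t\,ds\,dt,\qquad T_n=I_2(\tau_n)+\int_0^n\!\!\int_0^n\rho_\alpha(s-t)\rho(s-t)\,ds\,dt .
\]

We write $A_n=o_*(B_n)$ if for every $\varepsilon>0$ there is $\delta>0$ such that $\PP(|A_n|>\varepsilon B_n)\le e^{-\delta n}$ for large $n$. By (G4), double integrals with bounded variances, such as $Y_n$, are $o_*(n)$.

Let $\mathcal P_0$ be the space of bounded $1$-periodic functions with mean zero. If $f\in\mathcal P_0$, then $f^\sharp(s)=\int_0^\infty e^{-\alpha u}f(s+u)du$ also belongs to $\mathcal P_0$, and by Fubini's theorem
\begin{equation}\label{sharp}
\frac1n\int_0^nf_tY_t\,dt=S_n(f^\sharp)-f^\sharp(0)\frac{Y_n}n=S_n(f^\sharp)+o_*(1).
\end{equation}

We begin with the quantities in the second chaos. Part (ii) below is an exponential form of the reproduction property of the Rosenblatt process found in \cite{TV}.

\begin{prop}\label{quad}
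(i) $Z_n/n=m_n+o_*(1)$, and the negative part $m_n^-$ is $o_*(1)$.

(ii) $T_n/n=\alpha(\sigma^2+\beta m_n)+o_*(1)$.

(iii) If $f\in\mathcal P_0$, then $S_n(f)$ and $\frac1n\int_0^nf_tY_tdt$ are $o_*(\sqrt{w_n})$.
\end{prop}
\pf (i) We have $Z_n=nm_n+Y_n$. Lemma \ref{lap} gives $\PP(Z_n<-\varepsilon n)\le\exp(-n(\theta\varepsilon-C\theta^{1/H}))$. Since $1/H>1$, it suffices to take $\theta$ small.

(ii) Direct integration gives $\E T_n/n\to\alpha\sigma^2$ and $2\int_\R\rho_\alpha=\alpha\beta$. The form $q(g)=\alpha\beta\int_0^ng^2-\tau_n(g)$ therefore equals
\[
\int_0^n\!\!\int_0^n\rho_\alpha(s-t)(g_s-g_t)^2ds\,dt+2\int_0^ng_t^2\int_{\R\setminus[0,n]}\rho_\alpha(s-t)\,ds\,dt .
\]
Thus $0\le q(g)\le C\int_0^ng^2$. We also have $q(g)\le C\|g\|^2$. Indeed, $\rho_\alpha(t)\le C|t|^{-1-H}$, the last inner integral is at most $C(e^{-\alpha t}+e^{-\alpha(n-t)})$, and $\K\subset L^{2/(1-H)}$. Lemma \ref{lap}, applied to $\pm\theta q$ with $\theta$ small, shows that $\alpha\beta Z_n-I_2(\tau_n)=o_*(n)$.

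(iii) On a period $J$ we have $\int_Jfgu=\int_Jf(g-g_J)u+\int_Jfg_J(u-u_J)$. Summing over periods and using (\ref{poin}), we get
\begin{equation}\label{osc}
\Big|\int_0^nfgu\Big|\le C_f\big(\|g\|\,\|u\|_{L^2([0,n])}+\|g\|_{L^2([0,n])}\|u\|\big).
\end{equation}
Consequently $\pm\theta\int_0^nfg^2-4C_f^2\theta^2\int_0^ng^2\le\frac14\|g\|^2$. For $0<\theta\le1$ and $x,j>0$, Lemma \ref{lap} yields
\begin{equation}\label{joint}
\PP\big(|S_n(f)|>x,\ Z_n\le jn\big)\le2\exp\big(-n(\theta x-C\theta^2j-C\theta^{1/H})\big).
\end{equation}
Take $x=\varepsilon\sqrt j$ and $\theta=\theta_0/\sqrt j$ with $\theta_0$ small. The right side is then at most $2e^{-\delta n}$, uniformly in $j\ge1$. We sum over $j=1,\dots,n$ and bound $\PP(Z_n>n^2)$ by (G4). Together with (i) and (\ref{sharp}), this proves the claim. \qed

The next result is the source of the asymmetry of the LSE. A large empirical mean forces a large empirical variance, and the estimate is uniform in the size of the mean.

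\begin{prop}\label{key}
We have $G_n^-=o_*(w_n)$.
\end{prop}
\pf Put $\psi(z)=\sigma^2+\alpha\beta z-\alpha^2\beta^2/4$. Completing the square shows that
\begin{equation}\label{sq}
\sigma^2+\beta x^2+(x^2/\alpha-z)^2\ge\psi(z)\qquad\text{for all }x,z\in\R .
\end{equation}
Fix $\varepsilon\in(0,\frac15)$. We will prove that, outside an event of exponentially small probability,
\begin{equation}\label{allz}
\frac1n\int_0^n(Y_t-z)^2dt\ge(1-5\varepsilon)\psi(z)\qquad\text{for all }z\in\R .
\end{equation}
This is enough. For $z=\bar Y_n+\alpha\beta/2$ the left side is $V_n+\alpha^2\beta^2/4$ and $\psi(z)=\sigma^2+\beta m_n+\alpha^2\beta^2/4$, so $G_n\ge-C\varepsilon w_n$.

For an interval $J$ of length $\ell$, let $\Pi_J$ be the projection in $L^2(J,dt/\ell)$ onto the orthogonal complement of $e^{-\alpha t}$. Call $J$ typical if $\eta_J\le R$ and the Gram matrix of
\[
\Pi_J\tilde Y/\sigma,\qquad\Pi_J\tilde B/\sqrt\beta,\qquad\Pi_J1
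\]
is at least $1-\varepsilon$ times the identity. The projection changes this matrix by $O(1/\ell)$ in probability, so by the ergodic theorem the matrix tends to the identity as $\ell\to\infty$. Choose $\ell$, and then $R$, so that $J$ is typical with probability at least $1-\varepsilon/2$. Consider the first $N=\lfloor n/\ell\rfloor$ consecutive blocks of length $\ell$. By Markov's inequality, the event $\Omega_n$ that at least $(1-\varepsilon)N$ of them are typical has probability at least $\frac12$.

Let $\omega\in\Omega_n$ and $\|g\|^2\le\delta n$ with $\delta\le1$. From now on, constants may depend on $\varepsilon,\ell,R$. By (\ref{poin}), all blocks except at most $\varepsilon N$ satisfy $\|g-g_J\|_J\le C\sqrt\delta$. Take a typical block with this property, and put $x=g_J$, $u=g-x$. By (\ref{shift}), on $J$ and modulo a multiple of $e^{-\alpha t}$,
\[
Y(\omega+g)-z=\tilde Y+x\tilde B+(x^2/\alpha-z)+\big[U_{u1_J}+K((2xu+u^2)1_J)\big].
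\]
The bracket has norm at most $C\sqrt\delta(1+|x|)\le C\sqrt\delta\,(\sigma^2+\beta x^2)^{1/2}$. Apply $\Pi_J$ and use the bound on the Gram matrix. If $\delta$ is small enough, independently of $x$ and $z$, we obtain
\[
\frac1\ell\int_J(Y_t(\omega+g)-z)^2dt\ge(1-\varepsilon)^2\big(\sigma^2+\beta x^2+(x^2/\alpha-z)^2\big).
\]
For large $n$ these blocks have total length at least $(1-3\varepsilon)n$. By (\ref{sq}), inequality (\ref{allz}) holds at $\omega+g$. By (G2), it fails with probability at most $e^{-\delta n/2}$. \qed

The effect of a slow profile is described by the functionals
\[
\mathsf m(g)=\int_0^1g^2,\qquad\mathsf v(g)=\alpha^{-2}\int_0^1\big(g^2-\mathsf m(g)\big)^2 .
\]
We abbreviate ``large deviation principle'' to LDP.

\begin{prop}\label{slow}
The pair $(m_n,G_n)$ satisfies the LDP with speed $n^{1-H}$ and good rate function $(m,v)\mapsto\inf\{\frac12\|g\|^2:\mathsf m(g)=m,\ \mathsf v(g)=v\}$.
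\end{prop}
\pf Write $g_n=g(\cdot/n)$. We claim that for every $r$
\begin{equation}\label{unif}
\sup_{\|g\|\le r}\big|(m_n,G_n)(\omega+g_n)-(\mathsf m(g),\mathsf v(g))\big|\to0\quad\text{in probability.}
\end{equation}
First fix $g\in C_c^\infty$. Since $|g_n(s)-g_n(t)|\le C|s-t|/n$, formula (\ref{shift}) gives
\[
Y_t(\omega+g_n)=\tilde Y_t+g_n(t)\tilde B_t+g_n(t)^2/\alpha+r_n(t),\qquad\E r_n(t)^2\le C(e^{-2\alpha t}+n^{-2}).
\]
We apply the ergodic theorem, approximating $g$ by step functions. The time average of this process tends to $\mathsf m(g)/\alpha$, and that of its square tends to $\sigma^2+\beta\mathsf m(g)+\alpha^{-2}\int_0^1g^4$. This is (\ref{unif}) for a single smooth $g$.

Let $|\cdot|_n$ be the norm of $L^2([0,n],dt/n)$ and let $\zeta_n=(\frac1n\sum_{j<n}\eta_j^4)^{1/4}$, which is bounded in probability. From (\ref{Ubound}), (\ref{poin}), the Cauchy-Schwarz inequality and $\max_{j<n}\eta_j^2\le\sqrt n\,\zeta_n^2$ we get
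\[
|U_{u_n}|_n^2\le C\zeta_n^2\big(\|u\|^2_{L^4([0,1])}+n^{1/2-H}\|u\|^2\big).
\]
Since $K$ is bounded on $L^2$, it follows that for $\|g\|,\|u\|\le r$
\[
|Y(\omega+g_n)-Y(\omega+u_n)|_n\le C_r(1+\zeta_n)\big(\|g-u\|_{L^4([0,1])}+n^{1/4-H/2}\big).
\]
Both $\bar Y_n$ and $\sqrt{V_n}$ are $1$-Lipschitz functions of $Y$ for $|\cdot|_n$. The ball of radius $r$ has arbitrarily fine finite nets of smooth functions for the $L^4([0,1])$ distance. This proves (\ref{unif}).

The image of the ball under $(\mathsf m,\mathsf v)$ is compact, so the rate function is good. A closed set on which the rate exceeds $r^2/2$ lies at positive distance from this image. By (\ref{unif}) and (G2), it has probability at most $\exp(-r^2n^{1-H}/2)$ for large $n$. The lower bound for open sets follows from (\ref{unif}) and (G3). \qed

The lower bounds at speed $n$ use a change of measure that damps the field.

\begin{prop}\label{tilt}
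For $\theta>0$, let $\QQ$ be the probability with density proportional to $e^{-\theta Z_n/2}$. Then:

(i) the relative entropy of $\QQ$ with respect to $\PP$ is at most $C_\theta n$;

(ii) $\E_\QQ\,\xi(u)^2\le\theta^{-1}\int u^2$ if $u$ is supported in $[0,n]$;

(iii) $\E_\QQ I_2(q)^2\le C_\theta n^2$ if $|q(g)|\le\int_0^ng^2$;

(iv) $\sup_{t\le n}\E_\QQ Y_t^2\le C_\theta$ and $\lim_{\theta\to\infty}\limsup_n\E_\QQ V_n=0$.
\end{prop}
\pf We identify forms with self-adjoint operators and let $M$ be the form $\int_0^ng^2$. Under $\QQ$, the process $W$ is centered Gaussian with covariance $\Sigma=(1+\theta M)^{-1}$. The entropy is $\frac12\sum_j(\log(1+\theta\lambda_j)-\theta\lambda_j/(1+\theta\lambda_j))$. By (\ref{eig}), this sum and $\tr M(1-\Sigma)$ are at most $C_\theta n$, which proves (i). Part (ii) follows from
\[
\E_\QQ\,\xi(u)^2=\sup_g\Big(2\int ug-\|g\|^2-\theta\int_0^ng^2\Big).
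\]
Under $\QQ$, the variable $I_2(q)$ has mean $-\tr q(1-\Sigma)$ and variance $2\|\Sigma^{1/2}q\Sigma^{1/2}\|_{HS}^2$. If $-M\le q\le M$, these are $O(n)$ and $O(n^{2H})$, which proves (iii).

For (iv), translate $t$ to the origin. Then $\E_\QQ Y_t=-F(t,n-t)$, where
\[
F(s,s')=\tr A_s\big(1-(1+\theta M_{s,s'})^{-1}\big),\qquad A_s(g)=\int_{-s}^0e^{\alpha r}g_r^2dr,\qquad M_{s,s'}(g)=\int_{-s}^{s'}g^2 .
\]
By operator monotonicity, $F\ge0$ is nondecreasing in both variables. Also $\int_0^nF(t,n-t)dt\le\alpha^{-1}\tr M(1-\Sigma)\le C_\theta n$, so $F(n/3,n/3)\le3C_\theta$. Thus $F$ is bounded and has a limit $F_\infty$ as $s,s'\to\infty$. In particular $\frac1n\int_0^n(\E_\QQ Y_t+F_\infty)^2dt\to0$.

The form $q$ of $Y_t$ is nonnegative and is bounded above both by $M$ and by $g\mapsto y_g(t)$. Let $\nu_j$ be the eigenvalues of the latter form; they are square summable and do not depend on $t$. The $j$th eigenvalue of $\Sigma^{1/2}q\Sigma^{1/2}$ is at most $\min(\theta^{-1},\nu_j)$. Hence $\Var_\QQ Y_t\le2\sum_j\min(\theta^{-1},\nu_j)^2$, which tends to $0$ as $\theta\to\infty$. We conclude with $V_n\le\frac1n\int_0^n(Y_t+F_\infty)^2dt$. \qed

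\section{The least squares estimator}

\subsection{Definition and expansion}

Put $\Lambda_{n,i}=\frac1n\int_0^n\varphi_iX\,dt$ and $\Lambda_i=\int_0^1\varphi_i\tilde h$. Solving the normal equations of \cite{ST}, we find that the LSE $\hat\vartheta_n=(\hat\mu_{n,1},\dots,\hat\mu_{n,p},\hat\alpha_n)$ is given by
\begin{equation}\label{lse}
\hat\alpha_n=\frac{N_n}{\Delta_n},\qquad\hat\mu_{n,i}=\frac1n\int_0^n\varphi_i\,dX+\hat\alpha_n\Lambda_{n,i},
\end{equation}
where
\[
N_n=\sum_{i=1}^p\frac{\Lambda_{n,i}}n\int_0^n\varphi_i\,dX-\frac1n\int_0^nX\,dX,\qquad\Delta_n=\frac1n\int_0^nX^2dt-\sum_{i=1}^p\Lambda_{n,i}^2 .
\]
Here $\int X\,dX=\int X(L-\alpha X)dt+\int X\,dZ$, and the last term is the Skorohod integral of \cite{T}. The variable $\Delta_n$ is the squared distance in $L^2([0,n],dt/n)$ from $X$ to the span of the $\varphi_i$. It is almost surely positive, being a nonzero element of a finite sum of chaoses. Set
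\[
\Delta=\sigma^2+\int_0^1\tilde h^2-\sum_{i=1}^p\Lambda_i^2\ \ge\ \sigma^2 .
\]

\begin{prop}\label{exp}
We have
\[
N_n=\alpha(\Delta+\beta m_n)-\frac{Y_n^2}{2n}+o_*(w_n),\qquad\Delta_n=\Delta+\beta m_n+G_n+o_*(w_n).
\]
\end{prop}
\pf The Skorohod integral $\int_0^nY\,dZ$ is the fourth order integral of the polynomial
\[
\int_0^ng_t^2\,K(g^2)(t)\,dt=\frac12\int_0^n\!\!\int_0^ne^{-\alpha|s-s'|}g_s^2g_{s'}^2\,ds\,ds' .
\]
By the product formula,
\[
Y_t^2=I_4\Big(\iint k_t(s)k_t(s')g_s^2g_{s'}^2\Big)+4I_2\Big(\iint k_t(s)k_t(s')\rho(s-s')g_sg_{s'}\Big)+2\iint k_t(s)k_t(s')\rho(s-s')^2 .
\]
On $[0,n]^2$ we have $\frac12k_n(s)k_n(s')+\alpha\int_0^nk_t(s)k_t(s')dt=\frac12e^{-\alpha|s-s'|}$. Hence $\frac12Y_n^2+\alpha\int_0^nY^2dt=\int_0^nY\,dZ+T_n$; the two parts of $T_n$ are the trace terms of \cite[Section 7]{T}. Adding $h$ and integrating by parts gives $\int_0^nX\,dX=\frac12X_n^2-T_n$. Since $\varphi_1=1$,
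\begin{equation}\label{exact}
N_n=\frac{T_n}n-\frac{X_n^2}{2n}+\frac{\Lambda_{n,1}X_n}n+\sum_{i\ge2}\Lambda_{n,i}\big(\mu_i-\alpha\Lambda_{n,i}+S_n(\varphi_i)\big).
\end{equation}
For $i\ge2$ we have $\varphi_i\in\mathcal P_0$. By Proposition \ref{quad},
\begin{equation}\label{lam}
\Lambda_{n,1}=\Lambda_1+\frac{m_n}\alpha+O(1/n),\qquad\Lambda_{n,i}=\Lambda_i+o_*(\sqrt{w_n}),\qquad S_n(\varphi_i)=o_*(\sqrt{w_n}).
\end{equation}
Moreover $X_n=Y_n+O(1)=o_*(n)$. Integrating $\tilde h'=L-\alpha\tilde h$ over a period against $1$ and against $\tilde h$ gives $\mu_1=\alpha\Lambda_1$ and $\sum_i\mu_i\Lambda_i=\alpha\int_0^1\tilde h^2$. Therefore $\sum_{i\ge2}\Lambda_i(\mu_i-\alpha\Lambda_i)=\alpha(\Delta-\sigma^2)$. The first formula now follows from (\ref{exact}) and Proposition \ref{quad}(ii).

For the second formula, we expand the empirical variance of $h+Y$:
\[
\Delta_n=V_n+\int_0^1(\tilde h-\Lambda_1)^2-\sum_{i\ge2}\Lambda_{n,i}^2+\frac2n\int_0^n(\tilde h-\Lambda_1)Y\,dt-\frac{2\tilde h(0)}n\int_0^ne^{-\alpha t}(Y_t-\bar Y_n)dt+O(1/n).
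\]
Here $\tilde h-\Lambda_1\in\mathcal P_0$, and the last integral is a double integral with bounded variance. We conclude by Proposition \ref{quad}(iii) and (\ref{lam}). \qed

Consequently, for each $a\in\R$, the difference $\hat\alpha_n-a$ has the sign of
\begin{equation}\label{sign}
N_n-a\Delta_n=(\alpha-a)(\Delta+\beta m_n)-\frac{Y_n^2}{2n}-aG_n+o_*(w_n).
\end{equation}

\subsection{Overestimation}

\begin{theorem}\label{over}
For every $a>\alpha$ there are constants $0<\delta<C<\infty$ such that, for large $n$,
\[
e^{-Cn}\le\PP(\hat\alpha_n\ge a)\le e^{-\delta n}.
\]
\end{theorem}
\pf By Proposition \ref{quad}(i), $\Delta+\beta m_n\ge w_n/C$ outside an event of exponentially small probability. By Proposition \ref{key}, the right side of (\ref{sign}) is then negative, again outside such an event. This is the upper bound.

For the lower bound we use the exact formula (\ref{exact}). Let $\chi\in C_c^\infty$ be equal to $1$ on $[0,1]$, and put $x=n^{H/2}$ and $g=x\chi(\cdot/n)$. Then $\|g\|^2=n\|\chi\|^2$. Let $\QQ'$ be the image under $\omega\mapsto\omega+g$ of the measure $\QQ$ of Proposition \ref{tilt}. Its relative entropy exceeds that of $\QQ$ by $\frac12\|g\|^2$, so it is at most $C_\theta n$. On $[0,n]$,
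\[
X_t(\omega+g)-x^2/\alpha=h(t)+Y_t+2x\,\xi(k_t)-x^2e^{-\alpha t}/\alpha .
\]
Let $R_n=\frac1n\int_0^n(X_t-x^2/\alpha)^2dt$. By Proposition \ref{tilt}(ii) and (iv), and because $x^4/n=o(x^2)$,
\[
\E_{\QQ'}R_n\le\Big(\frac8{\alpha\theta}+o(1)\Big)x^2 .
\]
Also $X_n$ and $\Lambda_{n,1}$ are $O(x^2)$ in $\QQ'$-probability.

The shift changes each of $T_n/n$ and $S_n(\varphi_i)$, $i\ge2$, by a term $\frac xn\xi(u)$, with $u$ bounded and supported in $[0,n]$, plus a constant. The constant is $x^2\tau_n(1)/n\sim\alpha\beta x^2$ for $T_n/n$, and it is $0$ for $S_n(\varphi_i)$. By Proposition \ref{tilt}(ii) and (iii), $T_n/n=(\alpha\beta+o(1))x^2$ and $S_n(\varphi_i)=O(1)$ in $\QQ'$-probability. Finally, $\Delta_n+\sum_{i\ge2}\Lambda_{n,i}^2\le R_n$. Hence (\ref{exact}) gives
\[
N_n-a\Delta_n\ge\alpha\beta x^2-aR_n-o(x^2)\qquad\text{in $\QQ'$-probability.}
\]
For a large fixed $\theta$, Markov's inequality yields $\QQ'(\hat\alpha_n\ge a)\ge\frac12$ for large $n$. We conclude by (G3). \qed

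\section{Underestimation by the least squares estimator}

For $g\in\K$ define
\[
\mathsf a(g)=\alpha\,\frac{\Delta+\beta\mathsf m(g)}{\Delta+\beta\mathsf m(g)+\mathsf v(g)}\in(0,\alpha],
\]
\[
\Theta(g)=\Big(\frac{\mathsf a(g)}\alpha\big(\mu_1+\mathsf m(g)\big),\ \big(\mu_i+(\mathsf a(g)-\alpha)\Lambda_i\big)_{2\le i\le p},\ \mathsf a(g)\Big).
\]

\begin{theorem}\label{under}
The LSE $\hat\vartheta_n$ satisfies the LDP in $\R^{p+1}$ with speed $n^{1-H}$ and good rate function $\vartheta\mapsto\inf\{\frac12\|g\|^2:\Theta(g)=\vartheta\}$. For $0<a<\alpha$,
\[
\lim_{n\to\infty}\frac{-\log\PP(\hat\alpha_n\le a)}{n^{1-H}}=\inf\Big\{\tfrac12\|g\|^2:\ a\,\mathsf v(g)\ge(\alpha-a)\big(\Delta+\beta\mathsf m(g)\big)\Big\}\in(0,\infty).
\]
\end{theorem}
\pf By Proposition \ref{slow}, $w_n$ is exponentially tight at speed $n^{1-H}$. So the terms $o_*(w_n)$ are exponentially negligible at this speed. The same is true of $Y_n^2/n$, because $\PP(Y_n^2>\varepsilon n)\le Ce^{-\sqrt{\varepsilon n}/C}$ and $1-H<\frac12$. By Proposition \ref{exp} and (\ref{lam}), the vector formed by $N_n$, $\Delta_n$, the $\Lambda_{n,i}$ and the $\frac1n\int_0^n\varphi_idX$ is exponentially equivalent to an affine function of $(m_n,G_n)$. The map (\ref{lse}) is continuous on $\{\Delta_n>\Delta/2\}$, and the complement of this event is exponentially negligible. The LDP follows by contraction.

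The constraint in the last formula is $\mathsf a(g)\le a$. Since $\mathsf v$ is quartic and $\mathsf m$ is quadratic, the constraint can be met, and it becomes strict when $g$ is replaced by $(1+\varepsilon)g$. So the upper and lower bounds of the LDP agree. The infimum is positive because $\mathsf v(g)\le C\|g\|^4$. \qed

This rate function is infinite for $a\le0$, where another speed takes over. For $a\le0$ define, with the convention $0\cdot\infty=0$,
\[
\Psi(a)=\sup_{\|g\|\le1}\Big(\frac12y_g(0)^2+a\int_{-\infty}^0y_g(t)^2dt\Big).
\]
This number is finite because $y_g\le C\|g\|^2$. It is positive, as one sees by taking $g$ supported in a short interval $[-\varepsilon,0]$.

\begin{theorem}\label{neg}
For every $a\le0$,
\[
\lim_{n\to\infty}\frac{-\log\PP(\hat\alpha_n\le a)}{\sqrt n}=\frac12\sqrt{\frac{(\alpha-a)\Delta}{\Psi(a)}} .
\]
\end{theorem}
\pf {\it Upper bound on the probability.} Fix an integer $\ell$. We have
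\[
V_n\ge\frac{n-\ell}nV_{n-\ell}+\frac1n\int_{n-\ell}^n(Y_t-\bar Y_n)^2dt,\qquad\frac{n-\ell}n\,m_{n-\ell}=m_n+o_*(1).
\]
Proposition \ref{key}, applied at time $n-\ell$, gives $G_n\ge\frac1n\int_{n-\ell}^n(Y_t-\bar Y_n)^2dt-o_*(w_n)$. We insert this in (\ref{sign}) and use Proposition \ref{quad}(i). Outside an event of probability $e^{-\delta n}$, the inequality $\hat\alpha_n\le a$ then implies
\begin{equation}\label{end}
F_n:=\frac12Y_n^2+a\int_{n-\ell}^n(Y_t-\bar Y_n)^2dt\ge(1-\varepsilon)(\alpha-a)\Delta\,n .
\end{equation}

The triple $(Y_n,\,Y|_{[n-\ell,n]},\,\bar Y_n)$ is a Hilbert space valued double integral with bounded second moment. By (G1), on an event of probability at least $\frac12$, its value at $\omega+g$ differs from the corresponding quadratic form in $g$ by at most $C(1+\|g\|)$, for all $g$. Let $\|g\|^2\le r\sqrt n$. The form of $\bar Y_n$ is at most $Cn^{H-1}\|g\|^2=o(\sqrt n)$. The form of $Y_t$ is $y_g(t)-e^{-\alpha t}y_g(0)$. By translation invariance,
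\[
F_n(\omega+g)\le\big(r^2\Psi_\ell(a)+o(1)\big)n,
\]
where $\Psi_\ell$ is defined like $\Psi$ with $\int_{-\ell}^0$ in place of $\int_{-\infty}^0$. If $r^2\Psi_\ell(a)<(1-\varepsilon)(\alpha-a)\Delta$, then (G2) shows that (\ref{end}) has probability at most $e^{-r\sqrt n/2}$ for large $n$.

The functionals that define $\Psi_\ell(a)$ are weakly continuous on the weakly compact unit ball, and they decrease with $\ell$. Therefore $\Psi_\ell(a)\downarrow\Psi(a)$. It remains to let $\ell\to\infty$ and $\varepsilon\to0$.

{\it Lower bound on the probability.} We first check that the supremum defining $\Psi(a)$ can be restricted to $C_c^\infty$. Let $\chi\in C_c^\infty$ satisfy $0\le\chi\le1$ and $\chi=1$ near $0$. By scaling, multiplication by $\chi(\cdot/R)$ is bounded on $\K$ uniformly in $R$, so $\chi(\cdot/R)g\to g$ in $\K$ by density. This cutoff can only decrease $\int y_g^2$, and $y_g(0)$ converges. We then mollify and normalize.

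Now take $g\in C_c^\infty$ and $\varepsilon>0$ such that
\[
\frac12y_g(0)^2+a\int_{-\infty}^0y_g^2>(\alpha-a)\Delta+\varepsilon,
\]
and put $g_n=n^{1/4}g(\cdot-n)$. For large $n$ we have $Y(\omega+g_n)=Y+U_{g_n}+\sqrt n\,y_g(\cdot-n)$. The last two terms vanish before time $n-C$, and $\E U_{g_n}(t)^2\le C\sqrt n$. By the ergodic theorem, at $\omega+g_n$ and in probability,
\[
m_n\to0,\qquad\frac{Y_n^2}n\to y_g(0)^2,\qquad G_n\to\int_{-\infty}^0y_g^2 .
\]
By (G3), the event
\[
\Big\{|m_n|\le1,\quad(\alpha-a)(\Delta+\beta m_n)-\frac{Y_n^2}{2n}-aG_n\le-\varepsilon\Big\}
\]
has probability at least $\exp(-(\frac12\|g\|^2+o(1))\sqrt n)$. By (\ref{sign}), it is contained in $\{\hat\alpha_n\le a\}$ up to an event of probability $e^{-\delta n}$. We optimize over $g$, using that the functional is homogeneous of degree four. \qed

\section{The two other estimators}

The remaining estimators of \cite{ST} contain no Skorohod integral. Which of them applies depends on whether $\tilde h$ lies in the span of $\varphi_1,\dots,\varphi_p$. If it does, which is assumption (A1*) of \cite{ST}, then $\Delta=\sigma^2$ and the estimator is
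\[
\bar\alpha_n^{(1)}=\Big(\frac{\Delta_n}{H\Gamma(2H)}\Big)^{-1/(2H)} .
\]

\begin{theorem}
Assume (A1*). For $0<a<\alpha$,
\[
\lim_{n\to\infty}\frac{-\log\PP(\bar\alpha_n^{(1)}\le a)}{n^{1-H}}=\inf\Big\{\tfrac12\|g\|^2:\ \beta\mathsf m(g)+\mathsf v(g)\ge H\Gamma(2H)(a^{-2H}-\alpha^{-2H})\Big\}\in(0,\infty).
\]
For $a>\alpha$ there are $0<\delta<C$ such that $e^{-Cn}\le\PP(\bar\alpha_n^{(1)}\ge a)\le e^{-\delta n}$ for large $n$.
\end{theorem}
\pf We have $\Delta_n=\sigma^2+\beta m_n+G_n+o_*(w_n)$. The first claim follows from Proposition \ref{slow}, exactly as in Theorem \ref{under}. For $a>\alpha$ the event is $\{\Delta_n\le s\}$ with $0<s<\sigma^2$, and Propositions \ref{quad}(i) and \ref{key} give the upper bound. Since $\tilde h+\bar Y_n$ lies in the span of the $\varphi_i$, we have $\Delta_n\le2V_n+C/n$. By Proposition \ref{tilt}(iv), $\QQ(\Delta_n\le s)\ge\frac12$ for a large fixed $\theta$ and large $n$. The lower bound follows from (G3). \qed

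If $\tilde h$ is not in the span, which is assumption (A1), one chooses a bounded periodic $\varphi$ that is orthogonal to all the $\varphi_i$ and has $\Lambda_\varphi=\int_0^1\varphi\tilde h\ne0$. Then $\varphi\in\mathcal P_0$, and the estimator is
\begin{equation}\label{ratio}
\bar\alpha_n=-\frac{\int_0^n\varphi\,dX}{\int_0^n\varphi X\,dt}=\alpha-\frac{S_n(\varphi)}{\Lambda_\varphi+S_n(\varphi^\sharp)+o_*(1)},
\end{equation}
where we used (\ref{sharp}). For $f\in\mathcal P_0$ with Fourier coefficients $c_k(f)$, define the Hilbertian norm
\[
|f|_*^2=b\sum_{k\ne0}\frac{|c_k(f)|^2}{|2\pi k|^H}.
\]

\begin{prop}\label{hom}
Let $f\in\mathcal P_0$ be nonzero. Then $\Var\int_0^nf\,dZ=O(n)$ and
\[
\lambda^{(n)}:=\max_{\|g\|=1}\int_0^nfg^2\ \sim\ n^{H/2}\sqrt{\lambda_H}\,|f|_*\qquad\text{as }n\to\infty .
\]
\end{prop}
\pf Let $|\cdot|_2$ be the norm of $L^2([0,1])$. By scaling, $n^{-H/2}\lambda^{(n)}$ is the largest eigenvalue of the operator $A_n$ on $\K$ defined by $\langle A_nu,v\rangle=n^{H/2}\int_0^1f(nt)u_tv_tdt$. Inequality (\ref{osc}) becomes
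\begin{equation}\label{An}
|\langle A_nu,v\rangle|\le C\big(\|u\|\,|v|_2+|u|_2\|v\|\big).
\end{equation}
In particular the $A_n$ are uniformly bounded. For smooth $u,v$, integration by parts gives $\langle A_nu,v\rangle=O(n^{H/2-1})$. So $A_n\to0$ weakly.

We next show that $\|A_nu\|\to|f|_*|u|_2$ for every $u\in\K$. We may assume that $u$ is smooth. Then
\[
\|A_nu\|^2=\frac1n\int_0^n\!\!\int_0^nf_sf_t\,u(s/n)u(t/n)\,\rho(s-t)\,ds\,dt .
\]
Split $\rho=\min(\rho,\varepsilon)+(\rho-\varepsilon)^+$. The first part has supremum $\varepsilon$ and total variation $2\varepsilon$, and $f$ has a bounded primitive. Integration by parts in $s$ shows that this part contributes $O(\varepsilon)$, uniformly in $n$. The second part is integrable with compact support. By dominated convergence, its contribution tends to
\[
|u|_2^2\sum_{k\ne0}|c_k(f)|^2\int_\R(\rho(t)-\varepsilon)^+\cos(2\pi kt)\,dt .
\]
By the same integration by parts, the last integral is $b|2\pi k|^{-H}+O(\varepsilon)$, uniformly in $k\ne0$. Letting $\varepsilon\to0$ proves the convergence. The same splitting, applied to the locally integrable kernel $\rho^2$, gives the variance bound.

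Let $u_n$ be unit vectors. Along a subsequence, $u_n=u+v_n$ with $v_n\to0$ weakly. Then $|v_n|_2\to0$ and $\|v_n\|^2\to1-\|u\|^2$. By (\ref{An}), $\langle A_nv_n,v_n\rangle\to0$. Hence
\[
\langle A_nu_n,u_n\rangle=2\langle A_nu,v_n\rangle+o(1)\le2|f|_*\sqrt{\lambda_H}\,\|u\|\sqrt{1-\|u\|^2}+o(1)\le|f|_*\sqrt{\lambda_H}+o(1).
\]
Conversely, choose $u$ with $\|u\|=1$ and $|u|_2^2=\lambda_H$. The unit vectors $v_n=A_nu/\|A_nu\|$ tend weakly to $0$. Thus $\|u+v_n\|^2\to2$ and $\langle A_n(u+v_n),u+v_n\rangle\to2|f|_*\sqrt{\lambda_H}$. \qed

\begin{prop}\label{per}
Let $f_1,\dots,f_d\in\mathcal P_0$ be orthonormal for $|\cdot|_*$. Then $(S_n(f_1),\dots,S_n(f_d))$ satisfies the LDP with speed $n^{1-H/2}$ and rate function $y\mapsto|y|/(2\sqrt{\lambda_H})$.
\end{prop}
\pf Let $|f|_*=1$, $x>0$ and $F=nS_n(f)$. Take $\theta=(1-\varepsilon)/(2\lambda^{(n)})$. By (G4) and Proposition \ref{hom},
\[
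\log\E e^{\theta F}\le C_\varepsilon\theta^2\Var F=O(n^{1-H}),
\]
so $\log\PP(F\ge xn)\le-\theta xn+O(n^{1-H})$. On the other hand, $F=\lambda^{(n)}(\mathcal N^2-1)+F'$, where $\mathcal N$ is standard normal, $F'$ is independent of $\mathcal N$, and $F'/n\to0$ in probability. So $\PP(F\ge xn)\ge\frac12\PP(\lambda^{(n)}(\mathcal N^2-1)\ge(x+\varepsilon)n)$ for large $n$. Together these bounds give
\[
-n^{H/2-1}\log\PP(S_n(f)\ge x)\to\frac x{2\sqrt{\lambda_H}} .
\]
This determines the rate of every half-space of $\R^d$ at positive distance from the origin. The set $\{|z|\ge r\}$ is covered by finitely many half-spaces at distance $r-\varepsilon$, which proves the upper bound.

For $y\ne0$, the part of the half-space $\{z:z\cdot y\ge|y|^2\}$ outside the ball $B(y,\varepsilon)$ lies in $\{|z|^2\ge|y|^2+\varepsilon^2\}$. It is therefore negligible compared with the half-space. This proves the lower bound at $y$. At $y=0$ the lower bound follows from the variance estimate. \qed

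\begin{theorem}
Assume (A1). Then $\bar\alpha_n$ satisfies the LDP on $\R$ with speed $n^{1-H/2}$ and rate function
\[
\mathcal I(a)=\frac{|a-\alpha|\,|\Lambda_\varphi|}{2\sqrt{b\lambda_H}}\Bigg(\sum_{k\ne0}\frac{a^2+4\pi^2k^2}{\alpha^2+4\pi^2k^2}\,\frac{|c_k(\varphi)|^2}{|2\pi k|^H}\Bigg)^{-1/2}.
\]
This function is continuous, vanishes only at $\alpha$, and has a finite positive limit as $|a|\to\infty$.
\end{theorem}
\pf We have $c_k(\varphi^\sharp)=c_k(\varphi)/(\alpha-2\pi ik)$, so $\varphi$ and $\varphi^\sharp$ are linearly independent over $\R$. By (\ref{ratio}), $\bar\alpha_n=\alpha-y_1/(\Lambda_\varphi+y_2)$, where $(y_1,y_2)$ is exponentially equivalent to $(S_n(\varphi),S_n(\varphi^\sharp))$. By Proposition \ref{per} and a linear change of variables, this pair satisfies the LDP with a norm as rate function.

The ratio equals $a$ on the line $y_1+(a-\alpha)y_2=(\alpha-a)\Lambda_\varphi$, with the point $(0,-\Lambda_\varphi)$ removed. The infimum of the rate on this line is
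\[
\frac{|a-\alpha|\,|\Lambda_\varphi|}{2\sqrt{\lambda_H}\,|\varphi+(a-\alpha)\varphi^\sharp|_*}=\mathcal I(a).
\]
A norm is continuous, so its infimum over a union of these lines does not change when we take the closure or remove that point. Taking the closure gives the upper bound. The preimage of an open set is open, which gives the lower bound. The properties of $\mathcal I$ can be read from its formula. \qed

\begin{remark}\rm
Although $\bar\alpha_n$ ignores the level of the path, its errors show in that level. Conditionally on $|\bar\alpha_n-\alpha|\ge\varepsilon$, the average $\frac1n\int_0^nX_tdt$ lies between $n^{H/2}/C$ and $Cn^{H/2}$ with probability tending to one. Indeed, up to probability $e^{-\delta n}$, the conditioning forces $|S_n(f)|>x$ for $f=\varphi$ or $f=\varphi^\sharp$ and some fixed $x>0$. Inequality (\ref{joint}), with $j=\eta n^{H/2}$, $\theta=x/(2Cj)$ and $\eta$ small, makes $\{Z_n\le\eta n^{1+H/2}\}$ conditionally negligible. By (G4), so is $\{Z_n\ge\eta^{-1}n^{1+H/2}\}$. It remains to use Proposition \ref{quad}(i).
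\end{remark}

\section{Appendix: Tools from Gaussian analysis}

We realize $W$ on $\Omega=\R^{\mathbb N}$ by means of an orthonormal basis of $\K$, so that $\omega+g$ is defined for $g\in\K$. References for the following facts are \cite{L} and \cite{NP}. For the contraction principle and exponential equivalence, see Theorems 4.2.1 and 4.2.13 of \cite{DZ}.

\medskip\noindent{\bf (G1) Shifts.} A double integral $F=I_2(q)$ with values in a separable Hilbert space has a version such that, for almost every $\omega$ and all $g\in\K$,
\[
F(\omega+g)=F(\omega)+DF(\omega)g+q(g).
\]
Here $DF$ is the Malliavin derivative, and $\E\|DF\|_{HS}^2=2\E\|F\|^2$. To obtain this version, take the limit of the polynomials $\E[F\mid\omega_1,\dots,\omega_k]$. They satisfy the identity, and they converge almost surely together with their derivatives.

\medskip\noindent{\bf (G2) Isoperimetry} (Borell, Sudakov-Tsirelson). Let $\PP(A)\ge\frac12$. If $\omega+g\notin E$ for all $\omega\in A$ and all $\|g\|\le r$, then $\PP(E)\le e^{-r^2/2}$.

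\medskip\noindent{\bf (G3) Entropy.} If $\QQ$ has relative entropy $\mathcal E$ with respect to $\PP$, then $\log\PP(E)\ge-(\mathcal E+\log2)/\QQ(E)$. The shift by $g$ has entropy $\frac12\|g\|^2$. Hence, if $\|g_n\|\to\infty$ and $\PP(\omega+g_n\in E_n)\to1$, then $\log\PP(E_n)\ge-(\frac12+o(1))\|g_n\|^2$.

\medskip\noindent{\bf (G4) The second chaos.} If the eigenvalues $x_j$ of $q$ are smaller than $\frac12$, then
\[
\log\E e^{I_2(q)}=\sum_j\Big(-x_j-\frac12\log(1-2x_j)\Big).
\]
Consequently every real double integral satisfies $\PP(|F|>x\sqrt{\Var F})\le Ce^{-x/C}$ with a universal constant $C$.

\end{document}
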